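# Precision Requirements for Possibly Inconsistent Split Equality Variational Inequalities with Lipschitz Pseudomonotone Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split equality problem for two variational inequalities need not have a solution. We keep the linear and fixed point constraints, consider the coupled variational inequality over them, and ask how accurately the two mappings must be evaluated. We work with normalized Lipschitz mappings on bounded sets in Hilbert spaces, allow adversarial errors, and count only evaluations. For $\alpha$-strongly pseudomonotone mappings, an $\epsilon$-solution can be found with a dimension-free number of evaluations polynomial in $1/(\alpha\epsilon)$, provided that the errors are below a fixed power of $\alpha\epsilon/2$. In contrast, for small $\epsilon$ and every error level $0<\delta\le\epsilon$, every randomized method needs $2^{c\epsilon^{-1/3}}$ evaluations on some problem with $\alpha=c\delta\epsilon^{1/3}$, even if one mapping is linear, strongly monotone and known. Hence, under pseudomonotonicity alone, no positive error level permits a polynomial method.

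**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C60.

**Keywords:** Inexact evaluation, oracle complexity, pseudomonotone mapping, split equality, variational inequality.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $\alpha\ge0$. A mapping $A:C\to H$ is called *$\alpha$-strongly pseudomonotone* if
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\alpha\|y-x\|^2\qquad(x,y\in C).$$
For $\alpha=0$ it is called *pseudomonotone*. We write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. A point $x\in C$ is a *Minty solution* if $\langle Ay,y-x\rangle\ge0$ for all $y\in C$.

In 2012, Censor, Gibali and Reich [6] studied two variational inequalities linked by a linear mapping. The symmetric link $Tx=Su$ is due to Moudafi [17], and Boikanyo and Zegeye [5] used it for pseudomonotone mappings.

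In 2023, Belay, Zegeye and Boikanyo [3] added fixed point constraints and considered the problem of finding
$$(x,u)\in\big(VI(C,A)\cap F_f(G)\big)\times\big(VI(D,B)\cap F_g(K)\big)\quad\text{with}\quad Tx=Su.\tag{1.1}$$
Here $T,S$ are bounded linear mappings, $F_f(G)=\{x:Gx=\nabla f(x)\}$, and $G,K$ are Bregman relatively nonexpansive with respect to $f,g$. They proved strong convergence for uniformly continuous, sequentially weakly continuous, pseudomonotone $A$ and $B$, assuming that the solution set $\Upsilon$ of (1.1) is nonempty. Their hypotheses on $f$ and $g$ force the spaces on which these functions are defined to be Hilbert spaces (Remark 2.1).

The assumption $\Upsilon\ne\emptyset$ is restrictive. For $\alpha>0$, each variational inequality has at most one solution, so the equation $Tx=Su$ can hold only by coincidence. We therefore put
$$M=\{(x,u)\in(C\cap F_f(G))\times(D\cap F_g(K)):Tx=Su\},\qquad \Phi(x,u)=(Ax,Bu),$$
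and consider the *coupled problem*
$$\text{find } z\in VI(M,\Phi).\tag{1.2}$$
Combettes and Woodstock [7] use a relaxation of this kind for inconsistent equations with monotone operators.

Every point of $\Upsilon$ solves (1.2) and is a Minty solution of it. When $\alpha>0$ and $\Upsilon\neq\emptyset$, the two problems therefore have the same solution. Under the Minty condition, $O(\epsilon^{-2})$ evaluations of a Lipschitz mapping give an $\epsilon$-solution (see Dang and Lan [9]), and errors of order $\epsilon^2$ do no harm (Lemma 2.3). In 2025, Anagnostides et al. [2] obtained, under the same condition, a method polynomial in the dimension and in $\log(1/\epsilon)$.

If $\Upsilon=\emptyset$, these results need not apply, since a product of pseudomonotone mappings need not be pseudomonotone. This failure was analysed by Debreu and Koopmans [10] for functions and by Crouzeix and Hassouni [8] for operators. Konnov [15] avoided it by imposing a joint condition on the factors. For general Lipschitz mappings, exponential lower bounds go back to Hirsch, Papadimitriou and Vavasis [13]; see [4] for a recent one in min-max optimization. These bounds do not address a product of two pseudomonotone factors. This leads to the following question.

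**Question 1.1.** *If $\Upsilon$ may be empty, how accurately must $A$ and $B$ be evaluated in order to solve (1.2) with polynomially many evaluations?*

We answer it for normalized Lipschitz mappings on bounded sets (Condition 3.1), with adversarial errors, counting only evaluations.

* If $\alpha>0$, errors up to $(\alpha\epsilon/2)^{m_0}$ permit a dimension-free method polynomial in $1/(\alpha\epsilon)$, where $m_0$ is an absolute constant (Theorem 3.5).
* If $0<\delta\le\epsilon$ and $\epsilon$ is small, errors of size $\delta$ force $2^{c\epsilon^{-1/3}}$ evaluations, already for $\alpha=c\delta\epsilon^{1/3}$ (Theorem 3.8).

Thus the required precision is governed by the modulus of strong pseudomonotonicity, which plays no such role in the consistent problem. The constant $m_0$ is large, and we determine the required number of digits only up to a constant factor (Corollary 4.1).

Several ideas are borrowed. Searching over a welfare weight goes back to Negishi [18], and bisection on one parameter solves rank-one games [1]. Lemma 2.5 is an estimate in the spirit of the monotonicity index of [8]. We use Fukushima's regularized gap function [12], and we control errors by the edge tracking technique of [19]. The lower bound uses a hidden path, as in [13]. The binary tree factorization and the exponential weights in its construction were suggested by differential privacy [11, 16].

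## 2. Preliminaries

Throughout, $c$ denotes a small positive absolute constant, and constants in $O(\cdot)$ are absolute. The metric projection onto $Q$ is $P_Q$.

**Remark 2.1.** Condition (A2) of [3] requires the strong convexity constant $b$ of $f$ to be at least the Lipschitz constant of $\nabla f$. This gives
$$f(x+h)=f(x)+\langle\nabla f(x),h\rangle+\tfrac b2\|h\|^2\quad\text{for all }x,h.$$
Taking $x=0$, and then adding the identities for $h$ and $-h$, yields the parallelogram law. Moreover, $\nabla f^*\circ G$ is then quasi-nonexpansive, so $F_f(G)$ is closed and convex. The same holds for $g$ and $K$. Hence $M$ is closed and convex.

For a mapping $\Theta$ on a bounded set $Q$, put
$$\operatorname{gap}_Q(\Theta,z)=\sup_{w\in Q}\langle\Theta z,z-w\rangle .$$
An *$\epsilon$-solution on $Q$* is a point $z\in Q$ with $\operatorname{gap}_Q(\Phi,z)\le\epsilon$. An $\epsilon$-solution of (1.2) is one on $M$.

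An *evaluation with error $\delta$* at $(x,u)\in C\times D$ returns two arbitrary vectors within distance $\delta$ of $Ax$ and $Bu$, respectively. A method knows $C,D,M$ and the numerical parameters. All operations other than evaluations, including projections onto known convex sets, are free.

**Lemma 2.2** (see [20]). *A continuous pseudomonotone mapping on a nonempty, bounded, closed and convex subset of a Hilbert space has a solution of its variational inequality. Every such solution is a Minty solution.*

**Lemma 2.3.** *Let $Q$ be closed and convex with diameter at most $1$. Let $\Theta$ be $1$-Lipschitz on $Q$, with $\|\Theta\|\le2$, and let it have a Minty solution $z^*$. For $0<\eta\le1$, a point with $\operatorname{gap}_Q(\Theta,\cdot)\le\eta$ can be found by $O(\eta^{-2})$ evaluations with error $\delta\le c\eta^2$.*

*Proof.* The extragradient step $w=P_Q(z-\frac12\Theta z)$, $z'=P_Q(z-\frac12\Theta w)$ satisfies the standard estimates
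$$\|z'-z^*\|^2\le\|z-z^*\|^2-\tfrac34\|z-w\|^2,\qquad \operatorname{gap}_Q(\Theta,w)\le3\|z-w\|.$$
The computed points $\tilde w,\tilde z'$ lie within $\delta$ of $w,z'$. Replacing $z'$ by $\tilde z'$ adds at most $2\delta$ to the right side of the first estimate. So one of $n$ iterations has $\|z-w\|^2\le\frac43(n^{-1}+2\delta)$. Return $\tilde w$ from the iteration with the least $\|z-\tilde w\|$. Since the gap is $3$-Lipschitz, its value there is $O(n^{-1/2}+\delta^{1/2})$. □

**Lemma 2.4** (Johnson and Lindenstrauss [14]). *Let $0<\theta<1$. Any $n\ge2$ vectors of squared norm at most $k$ can be replaced by vectors in dimension $O(\theta^{-2}\log n)$ so that all inner products, including squared norms, change by at most $\theta k$.*

**Lemma 2.5.** *Let $0<\alpha,\Delta\le1$, and let $C$ be closed and convex with diameter at most $1$. Let $A$ be $1$-Lipschitz and $\alpha$-strongly pseudomonotone on $C$, with $\|A\|\le1$. If $x,x+h\in C$, $\operatorname{gap}_C(A,x)\ge\Delta$ and $\|h\|\le\Delta^2/6$, then*
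$$\langle A(x+h)-Ax,h\rangle\ge\frac\alpha2\|h\|^2-\frac{36}{\alpha\Delta^2}\langle Ax,h\rangle^2 .$$

*Proof.* Put $y=x+h$, $p=\langle Ax,h\rangle$ and $r=2|p|/\Delta\le\Delta/3$. By weak compactness, there is $e\in C$ with $\langle Ax,x-e\rangle\ge\Delta$.

If $p\ge0$, the point $y_\sigma=y+\sigma(e-y)$ satisfies $\langle Ax,y_\sigma-x\rangle\le p-\sigma\Delta$. This bound is nonpositive at $\sigma=r$. If $p<0$, the point $x_\sigma=x+\sigma(e-x)$ satisfies
$$\langle Ax_\sigma,y-x_\sigma\rangle\ge p+\sigma\Delta-\sigma(\|h\|+\sigma).$$
This bound is nonnegative at $\sigma=r$.

In both cases, the intermediate value theorem gives $x',y'\in C$ with
$$\|x'-x\|+\|y'-y\|\le r,\qquad\langle Ax',y'-x'\rangle=0.$$
With $h'=y'-x'$, strong pseudomonotonicity gives $\langle Ay'-Ax',h'\rangle\ge\alpha\|h'\|^2$. Therefore
$$\langle Ay-Ax,h\rangle\ge\alpha\|h'\|^2-r\|h'\|-r\|h\|\ge\alpha\|h\|^2-4r\|h\|-r^2\ge\frac\alpha2\|h\|^2-\frac{9r^2}\alpha .\qquad\square$$

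## 3. Main results

**Condition 3.1.**

* (A1) $C\subset H_1$ and $D\subset H_2$ are closed convex subsets of real Hilbert spaces, and $C\times D$ has diameter at most $1$.
* (A2) $M\subset C\times D$ is nonempty, closed and convex.
* (A3) $A:C\to H_1$ and $B:D\to H_2$ are $1$-Lipschitz, bounded in norm by $1$, and $\alpha$-strongly pseudomonotone, where $0\le\alpha\le1$.

The numerical bounds are normalizations. We always take $0<\epsilon\le1$.

### 3.1. A polynomial method

Let $\alpha>0$. We first consider a nonempty, closed and convex set $Q\subset M$ on which neither variational inequality is nearly solved. That is, for some $0<\Delta\le1$,
$$\operatorname{gap}_C(A,x)\ge\Delta\quad\text{and}\quad\operatorname{gap}_D(B,u)\ge\Delta\qquad\text{for all }(x,u)\in Q.\tag{3.1}$$
Translate the variables so that $0\in Q$. Put $\beta=\alpha\Delta^2/288$ and
$$\Phi_1(x,u)=(Ax-2\beta x,\ 2\beta u),\qquad\Phi_0(x,u)=(2\beta x,\ Bu-2\beta u).$$
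Write $\Phi_t=t\Phi_1+(1-t)\Phi_0$, so that $\Phi=2\Phi_{1/2}$. Both $\Phi_0$ and $\Phi_1$ are $2$-Lipschitz and bounded by $2$ on $Q$.

For $z=(x,u)\in Q$ and $h=(h_1,h_2)$ we have
$$\langle Ax,h_1\rangle^2\le2\langle\Phi_1z,h\rangle^2+8\beta^2\|h\|^2,$$
and similarly for $B$ and $\Phi_0$. Since $36/(\alpha\Delta^2)=1/(8\beta)$ and $\alpha/2-2\beta\ge2\beta$, Lemma 2.5 gives
$$\langle\Phi_i(z+h)-\Phi_iz,h\rangle\ge\beta\|h\|^2-\beta^{-1}\langle\Phi_iz,h\rangle^2\qquad(i=0,1)\tag{3.2}$$
whenever $z,z+h\in Q$ and $\|h\|\le\beta$.

Choose
$$s=\frac{\beta^4}{108},\qquad\zeta=\frac{s\beta\epsilon^2}{5000},\qquad r_n=\min\Big\{1,\frac{ns\beta}{96}\Big\},\qquad N=\Big\lceil\frac{96}{s\beta}\Big\rceil+\Big\lceil\frac2s\ln\frac{64}{\epsilon^2}\Big\rceil .$$
A *state at time $n$* is a pair $X=(z,t)\in r_nQ\times[0,1]$. Distances between states are measured in the norm $\|z\|+|t|$. Define $R_n(z,t)=(z^+,t^+)$ by
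$$\begin{cases}d=P_{r_nQ}\big(z-\beta^{-1}\Phi_tz\big)-z,\\ z^+=z+sd,\\ t^+=t+\dfrac s\beta\,t(1-t)\langle\Phi_1z-\Phi_0z,d\rangle .\end{cases}\tag{3.3}$$
Then $(z^+,t^+)\in r_nQ\times[0,1]$, and the values $t=0$ and $t=1$ are preserved. Both facts remain true when (3.3) is computed with errors at most $\zeta$.

A *run* from a state at time $n$ is the recorded sequence of states obtained by applying (3.3), with the evaluations actually received, until time $N$. It is *low* if its final weight $t$ is at most $1/2$, and *high* otherwise.

Suppose that a low run and a high run begin at the same time. To *bisect* them, compute a run from the midpoint of their first states, and let it replace the run of the same type.

**Algorithm 1.**

**Step 1.** Compute the runs from $(0,0)$ and $(0,1)$ at time $0$. They are low and high, respectively. Bisect $\lceil\log_2(1/\zeta)\rceil$ times.

**Step 2.** For $n=0,\dots,N-1$, delete the first state of each run, and then bisect twice.

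**Step 3.** Return the point $z$ of the only remaining state of the low run.

The analysis uses the regularized gap
$$V_n(z,t)=\max_{y\in r_nQ}\Big\{\langle\Phi_tz,z-y\rangle-\frac\beta2\|z-y\|^2\Big\}.$$

**Lemma 3.2.** *Assume Condition 3.1 with $\alpha>0$, and (3.1). If $X$ is a state at time $n$ and $V_n(X)\le\beta/8$, then $V_n(R_nX)\le(1-s/2)V_n(X)$.*

*Proof.* Write $X=(z,t)$ and $V=V_n(X)$, and put
$$\omega=-\langle\Phi_tz,d\rangle,\qquad b=\langle\Phi_1z-\Phi_0z,d\rangle,\qquad e=\Phi_{t^+}z^+-\Phi_tz .$$
The maximum defining $V$ is attained at $y=z+d$. By strong concavity, the value at any feasible point $y+w$ is at most $V-\frac\beta2\|w\|^2$. Taking $y+w=z$ gives
$$\beta\|d\|^2\le\omega,\qquad \omega/2\le V\le\omega .$$
Expanding the function that defines $V_n(R_nX)$ at $y+w$, we find that it is at most
$$V-\tfrac\beta2\|w\|^2-s\omega+\beta s\|d\|^2-(1-s)\langle e,d\rangle+\langle\beta sd-e,w\rangle .$$
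Maximizing over $w$ gives
$$V_n(R_nX)\le V-s\omega+\beta s\|d\|^2-(1-s)\langle e,d\rangle+\frac{\|\beta sd-e\|^2}{2\beta}.\tag{3.4}$$

We have $|t^+-t|\le s\|d\|/\beta$ and
$$e=(\Phi_tz^+-\Phi_tz)+(t^+-t)(\Phi_1z^+-\Phi_0z^+).$$
Hence $\|e\|\le5s\|d\|/\beta$. By (3.2) and the identity
$$t\langle\Phi_1z,d\rangle^2+(1-t)\langle\Phi_0z,d\rangle^2=\omega^2+t(1-t)b^2,$$
the first part of $e$ satisfies
$$\langle\Phi_tz^+-\Phi_tz,d\rangle\ge s\beta\|d\|^2-\frac s\beta\big(\omega^2+t(1-t)b^2\big).$$
By (3.3), the second part satisfies
$$(t^+-t)\langle\Phi_1z^+-\Phi_0z^+,d\rangle\ge\frac s\beta t(1-t)b^2-\frac{4s^2}\beta\|d\|^2 .$$
The terms containing $b^2$ cancel, which is the purpose of the update of $t$. Substituting in (3.4), we obtain
$$V_n(R_nX)\le V-s\omega+\frac s\beta\omega^2+\frac{27s^2}{\beta^3}\|d\|^2 .$$
Since $\omega\le\beta/4$ and $\|d\|^2\le\omega/\beta$, each of the last two terms is at most $s\omega/4$. The conclusion follows from $\omega\ge V$. □

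**Theorem 3.3.** *Assume Condition 3.1 with $\alpha>0$, and (3.1). If the errors satisfy $\delta\le10^{-6}\beta^5\epsilon^2$, then Algorithm 1 returns an $\epsilon$-solution on $Q$ after $O(\beta^{-10}\log^2(2/\epsilon))$ evaluations.*

*Proof.* Note that $\delta\le\zeta$. We use the following estimates, which follow from the bounds on $\Phi_0,\Phi_1$ and the nonexpansiveness of projections:

* The Lipschitz constant of $R_n$ is at most $1+11s/\beta^2\le2$.
* A computed step differs from the exact one by at most $2s\delta/\beta^2\le\zeta$.
* The function $V_n$ is $7$-Lipschitz.
* We have $V_{n+1}\le V_n+3(r_{n+1}-r_n)$.

After Step 1, the first states of the two runs are within $\zeta$ of each other. Their recorded successors are then within $4\zeta$, and two bisections restore the distance $\zeta$. This continues throughout Step 2.

Let $X_n$ be the first state of the low run after the bisections at time $n$. The state $X_{n+1}$ lies on the segment joining the two recorded successors, so it is within $5\zeta$ of $R_nX_n$. As long as $V_n(X_n)\le\beta/8$, Lemma 3.2 gives
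$$V_{n+1}(X_{n+1})\le(1-s/2)V_n(X_n)+3(r_{n+1}-r_n)+35\zeta .$$
Each of the last two terms is at most $s\beta/32$, and $V_0(X_0)=0$. Hence $V_n(X_n)\le\beta/8$ for all $n$. Once $r_n=1$, the middle term vanishes, and the choice of $N$ gives
$$V_N(X_N)\le\frac{\epsilon^2}{64}+\frac{70\zeta}s\le\frac{\epsilon^2}{32}.$$

Write $X_N=(z,t)$. Testing $V_N$ at $y=z+\frac\epsilon4(w-z)$, with $w\in Q$, gives $\operatorname{gap}_Q(\Phi_t,z)\le\epsilon/4$. The final states of the low and high runs are within $\zeta$, so $|t-\frac12|\le\zeta$. Thus
$$\operatorname{gap}_Q(\Phi,z)\le2(\epsilon/4+4\zeta)\le\epsilon .$$
There are $O(N)$ runs of length at most $N$, and $N=O(\beta^{-5}\log(2/\epsilon))$. □

We now remove assumption (3.1).

**Lemma 3.4.** *Assume Condition 3.1 with $\alpha>0$. Let $Q\subset M$ be nonempty, closed and convex, and put $\eta=\alpha^3\epsilon^4/2000^2$. By $O(\eta^{-2})$ evaluations with error $\delta\le c\eta^2$, one can find either an $\epsilon$-solution on $Q$ or a nonempty closed convex set $Q'\subset Q$ such that:*

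1. *$\operatorname{gap}_C(A,x)\ge\eta$ for all $(x,u)\in Q'$;*
2. *every $\eta$-solution on $Q'$ is an $\epsilon$-solution on $Q$.*

*The same statement holds with $\operatorname{gap}_D(B,u)$ in place of $\operatorname{gap}_C(A,x)$.*

*Proof.* Put $\rho=\alpha\epsilon^2/2000$ and $\gamma=\rho\epsilon/16$. Then $\eta=\alpha\rho^2\le\gamma\epsilon$. The mappings $\hat A(x,u)=(Ax,0)$ and $\hat B(x,u)=(0,Bu)$ are pseudomonotone. By Lemma 2.2, there is $(x^*,u^*)\in VI(Q,\hat A)$. For $z=(x,u)\in Q$,
$$\alpha\|x-x^*\|^2\le\langle Ax,x-x^*\rangle\le\operatorname{gap}_Q(\hat A,z)\le2\|x-x^*\|.\tag{3.5}$$

*Construction.* By Lemma 2.3, compute $q=(x_q,u_q)$ with $\operatorname{gap}_Q(\hat A,q)\le\eta$. Then $\|x_q-x^*\|\le\rho$. Put
$$Z=\{(x,u)\in Q:\|x-x_q\|\le3\rho\},$$
and compute $p=(x_p,u_p)\in Z$ with $\operatorname{gap}_Z(\hat B,p)\le\gamma$. Thus $\|x_p-x^*\|\le4\rho$.

Evaluate $\operatorname{gap}_Q(\Phi,p)$ to within $\epsilon/4$. If the result is at most $3\epsilon/4$, return $p$. Otherwise some $e\in Q$ satisfies $\langle\Phi p,p-e\rangle\ge\epsilon/2$. With $\ell(x,u)=\langle Bu_p,u-u_p\rangle$, inequality (3.5) then gives
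$$\ell(e)\le-\epsilon/2+8\rho\le-\epsilon/4 .$$
Let $\tilde\ell$ be defined like $\ell$, using the computed value of $Bu_p$, and put $Q'=Q\cap\{\tilde\ell\le2\gamma\}$. Then
$$Q\cap\{\ell\le\gamma\}\subset Q'\subset\{\ell<3\gamma\}.$$
In particular, $p,e\in Q'$.

*Proof of (1).* Suppose that $z=(x,u)\in Q$ and $\|x-x^*\|\le\rho$. Then $(1-\rho)z+\rho e\in Z$, so
$$-\gamma\le(1-\rho)\ell(z)+\rho\,\ell(e)\le(1-\rho)\ell(z)-4\gamma .$$
Hence $\ell(z)\ge3\gamma$ and $z\notin Q'$. Now (1) follows from (3.5).

*Proof of (2).* Let $z=(x,u)$ be an $\eta$-solution on $Q'$. If $\ell(z)\le0$, then $z+\gamma(w-z)\in Q'$ for every $w\in Q$. Hence $\operatorname{gap}_Q(\Phi,z)\le\eta/\gamma\le\epsilon$.

Suppose that $\ell(z)>0$. Strong pseudomonotonicity of $B$ and (3.5) give
$$\langle Bu,u-u_p\rangle\ge\alpha\|u-u_p\|^2,\qquad\langle Ax,x-x_p\rangle\ge\alpha\|x-x_p\|^2-12\rho .$$
Since $p\in Q'$, we get $\alpha\|z-p\|^2\le\eta+12\rho\le13\rho$, so $\|z-p\|\le\epsilon/12$. Since $e\in Q'$, this implies
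$$\eta\ge\langle\Phi z,z-e\rangle\ge\epsilon/2-3\|z-p\|\ge\epsilon/4,$$
a contradiction. The last assertion of the lemma follows by symmetry. □

**Theorem 3.5.** *There is an absolute constant $m_0$ with the following property. Under Condition 3.1 with $\alpha>0$, a deterministic method finds an $\epsilon$-solution of (1.2) by at most $(2/(\alpha\epsilon))^{m_0}$ evaluations, provided that the errors are at most $(\alpha\epsilon/2)^{m_0}$.*

*Proof.* Put $\eta_1=\alpha^3\epsilon^4/2000^2$ and $\eta_2=\alpha^3\eta_1^4/2000^2$. Apply Lemma 3.4 for $A$ on $M$, with accuracy $\epsilon$. Unless it returns a solution, it gives a set $Q'$. Apply the lemma for $B$ on $Q'$, with accuracy $\eta_1$. If this returns an $\eta_1$-solution on $Q'$, we are done by part (2).

Otherwise we obtain $Q''\subset Q'$ satisfying (3.1) with $\Delta=\eta_2$. Theorem 3.3 gives an $\eta_2$-solution on $Q''$. By part (2), used twice, it is an $\epsilon$-solution on $M$. All evaluation counts and reciprocal error tolerances are bounded by a fixed power of $2/(\alpha\epsilon)$. □

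### 3.2. An exponential lower bound

The notation in this subsection is independent of Subsection 3.1. Fix $k\ge3$ and put
$$N=2^k,\qquad L=20k,\qquad r=10^{-4},\qquad\sigma=r/40 .$$

**The linear mapping.** Identify $i\in\{1,\dots,N\}$ with the $k$-digit binary expansion of $i-1$. Let $e_w$ be orthonormal vectors indexed by the binary words $w$ of length less than $k$. Let $y_i$ be the sum of the $e_w$ for which $w1$ is a prefix of $i$. Let $y_j'$ be the sum of the $e_w$ for which $w0$ is a prefix of $j$. Then $\langle y_i,y_j'\rangle$ equals $1$ if $i>j$ and $0$ otherwise, and all squared norms are at most $k$. By Lemma 2.4, we may move these vectors into dimension $O(k^3)$ while changing every inner product by at most $10^{-4}$.

Let $\xi_1,\dots,\xi_N\in\{\pm m^{-1/2}\}^m$, where $m=O(k)$ will be fixed later. These vectors are the hidden data. With $\tau^2=10^{-4}/k$, define
$$p_i=(1,\ \tau y_i,\ \tau y_i',\ 10^{-2}\xi_i),\qquad W(t,y,y',\xi)=\tau^{-2}(0,-y',y,0),\qquad B_0=I+W .$$
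The operator $W$ is skew and does not depend on the hidden data. We have $\|p_i\|\le2$, $\|B_0\|=O(k)$, and
$$|\langle B_0p_i,p_j\rangle-\Gamma_{ij}|\le10^{-3},\qquad\text{where }\Gamma_{ij}=1+\operatorname{sgn}(i-j).\tag{3.6}$$
Put $|z|_*=\|B_0z\|=\|B_0^{\mathsf T}z\|\ge\|z\|$. Let $\Omega$ be the closed ball of radius $10$ about $0$.

**The nonlinear mapping.** Put $p_0=0$. For $0\le i\le N$ and $z\in\Omega$, let
$$v_i(z)=\tfrac14-\langle B_0p_i,z\rangle+\tfrac\sigma2\|z\|^2,\qquad w_i(z)=e^{Lv_i(z)} .$$
We distribute a unit mass over the indices $N,N-1,\dots,0$, in this order, with $w_i$ as the capacity of index $i$:
$$\lambda_i=\min\Big\{1,\sum_{l\ge i}w_l\Big\}-\min\Big\{1,\sum_{l>i}w_l\Big\}.$$
Since $w_0>1$, $\lambda(z)$ is a probability vector. If $j$ is the least index in its support, then $\lambda_j\le w_j$ and $\lambda_i=w_i$ for $i>j$. Define
$$a(z)=\sum_i\lambda_i(z)\nabla v_i(z)=\sigma z-B_0\sum_i\lambda_i(z)p_i .$$

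**Lemma 3.6.** *On $\Omega$, the mapping $a$ is $\frac\sigma2$-strongly pseudomonotone and $O(k^3)$-Lipschitz, and $\|a\|\le c_1k$ for an absolute constant $c_1\ge1$.*

*Proof.* The norm bound is immediate. Let $z\ne z'$ be points of $\Omega$, and let primes denote values at $z'$.

Put $\omega=\max_i|v_i-v_i'|=O(k)\|z-z'\|$. Let $j,j'$ be the least indices in the supports of $\lambda,\lambda'$. By symmetry, assume either that $j'<j$, or that $j'=j$ and $\lambda_j'\ge\lambda_j$. In both cases $\lambda_i'\ge e^{-L\omega}\lambda_i$ for every $i$. Hence
$$\sum_i|\lambda_i-\lambda_i'|=2\sum_i(\lambda_i-\lambda_i')_+\le2L\omega ,$$
which gives the Lipschitz bound.

Now let $h=z'-z$ for an arbitrary ordered pair of distinct points. Since the $v_i$ are quadratic,
$$\langle a(z),h\rangle=\sum_i\lambda_i(v_i'-v_i)-\tfrac\sigma2\|h\|^2,\qquad\langle a(z'),h\rangle=\sum_i\lambda_i'(v_i'-v_i)+\tfrac\sigma2\|h\|^2 .$$
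Suppose that $\langle a(z),h\rangle\ge0$. The vectors $\theta=(\lambda_i/w_i)$ and $\theta'=(\lambda_i'/w_i')$ both have the form $(0,\dots,0,t,1,\dots,1)$ with $0<t\le1$. They are therefore comparable coordinatewise. By Jensen's inequality,
$$\sum_i\theta_iw_i'=\sum_i\lambda_ie^{L(v_i'-v_i)}>1=\sum_i\theta_i'w_i' ,$$
so $\theta\ge\theta'$. It follows that
$$\sum_i\lambda_i'e^{L(v_i-v_i')}=\sum_i\theta_i'w_i\le\sum_i\theta_iw_i=1 .$$
Jensen's inequality now gives $\sum_i\lambda_i'(v_i'-v_i)\ge0$. Hence $\langle a(z'),h\rangle\ge\frac\sigma2\|h\|^2$. □

**The hidden path.** For $2\le j\le N$, let $Z_j$ be the set of points $\sum_{i\ge j}q_ip_i$ such that
$$q_i\ge0,\qquad\sum_i q_i\le1,\qquad q_j+q_{j+1}\ge0.1\ \text{ if }j<N .$$
Note that $0\in Z_N$. Using the distance of $|\cdot|_*$, define
$$\chi_j(z)=\big(1-\operatorname{dist}_*(z,Z_j)/r\big)_+,\qquad U_j=\{\chi_j>0\},\qquad\chi=\max_j\chi_j .$$
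The function $\chi$ is $O(k)$-Lipschitz and vanishes for $\|z\|>5$.

Let $q_1,\dots,q_N\ge0$ have sum at most $1$. If $|z-\sum q_ip_i|_*\le r$, then (3.6) gives
$$\big|v_i(z)-\tfrac14+(\Gamma q)_i\big|\le10^{-3}+2r+50\sigma\le0.01\qquad(1\le i\le N).\tag{3.7}$$
In particular, $z\in U_j$ implies $v_{j-1}(z)>0$, so that $w_{j-1}(z)>1$. Consequently,
$$\text{on }U_j,\quad\lambda_i=0\text{ for }i<j-1,\quad\text{and }a\text{ is determined by the }\xi_i\text{ with }i\ge j-1.\tag{3.8}$$

**Lemma 3.7.** *Let $0\le\vartheta\le r/(8c_1k)$ and $A_0=(\chi+\vartheta)a$. If $z\in\Omega$ and $\operatorname{gap}_\Omega(A_0+B_0,z)\le r/2$, then $z\in U_2$.*

*Proof.* If $\|z\|>5$, then $\chi(z)=0$ and $\langle A_0z+B_0z,z\rangle\ge25-10r/8$, which is impossible. So $\|z\|\le5$, and the gap is at least $5\|A_0z+B_0z\|$. It follows that $\|\chi(z)a(z)+B_0z\|\le r/4$. With $q=\chi(z)\lambda(z)$, this gives
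$$\Big|z-\sum_iq_ip_i\Big|_*\le\frac r4+10\sigma=\frac r2 .\tag{3.9}$$
If $\chi(z)=0$, then (3.9) puts $z$ in $U_N$, a contradiction. Hence $z\in U_l$ for some $l$.

Suppose that $l\ge3$. By (3.8), the least index $j$ in the support of $\lambda(z)$ satisfies $j\ge2$. If $j<N$, then $w_{j+1}=\lambda_{j+1}<1$, so $v_{j+1}<0$. By (3.7), $2q_j+q_{j+1}\ge0.24$. Thus $\sum q_ip_i\in Z_j$, and this also holds when $j=N$. By (3.9), $\chi(z)\ge1/2$.

Let $i$ be the largest index with $\lambda_i\ge1/(10N)$. The indices above $i$ carry mass less than $0.1$. Hence
$$(\Gamma q)_i\ge\sum_{n\le i}q_n\ge0.45 .$$
By (3.7), $v_i\le-0.19$. Then $\lambda_i\le w_i\le e^{-3.8k}<1/(10N)$, a contradiction. Therefore $l=2$. □

**Theorem 3.8.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For $0<\delta\le\epsilon\le\epsilon_0$, there is a finite family of problems satisfying Condition 3.1 with $\alpha=c\delta\epsilon^{1/3}$ such that:*

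1. *the dimension is $O(1/\epsilon)$, $C=D$ is a ball, $T=S=I$, and there are no fixed point constraints;*
2. *$B$ is the same linear $\epsilon$-strongly monotone mapping in every problem;*
3. *for every randomized method making at most $2^{c\epsilon^{-1/3}}$ evaluations with error $\delta$, there are a problem in the family and admissible answers for which the method returns an $\epsilon$-solution with probability at most $1/4$.*

*Proof.* **Normalization.** By Lemma 3.6, there is an absolute constant $\Lambda$ such that, for $0\le\vartheta\le1$, the mappings
$$Ax=\frac{A_0(30x)}{\Lambda k^3},\qquad Bu=\frac{B_0(30u)}{\Lambda k^3}$$
are $1$-Lipschitz and bounded by $1$ on $C=D=\Omega/30$. Let $k$ be the largest integer with $60\Lambda k^3\epsilon\le r$. Then $k$ is of order $\epsilon^{-1/3}$. Put $\vartheta=\Lambda k^2\delta/c_1$. Since $\delta\le\epsilon$, this value is allowed in Lemma 3.7.

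The mapping $A$ is strongly pseudomonotone with modulus
$$\frac{15\sigma\vartheta}{\Lambda k^3}=\frac{15\sigma\delta}{c_1k}\ge c\delta\epsilon^{1/3}.$$
The mapping $B$ is strongly monotone with modulus $30/(\Lambda k^3)\ge\epsilon$. By Lemma 3.7, every $\epsilon$-solution $(x,x)$ satisfies $30x\in U_2$.

We answer an evaluation at $z=30x$ with $\chi(z)a(z)/(\Lambda k^3)$, whose error is at most $\delta$. The mapping $B$ is given exactly. From now on we use the variable $z$ and omit the scale factor.

**Hiding the path.** Choose the $\xi_i$ independently and uniformly. Fix the random choices of a method making $n\le N/4$ evaluations, and put $j_t=N-2(t-1)$.

Consider a simulation in which the $t$-th point $z_t$ receives the answer
$$\Big(\max_{j\ge j_t}\chi_j(z_t)\Big)\,a(z_t),$$
and let $z_{n+1}$ be the output. By (3.8), this answer depends only on $z_t$ and the $\xi_i$ with $i\ge j_t-1$. By induction, $z_t$ is independent of $(\xi_i)_{i\le j_t}$.

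Write $\bar z$ for the last block of $z$. By Hoeffding's inequality and a union bound, with probability at least $1-3N^2e^{-cm}$ we have
$$\langle\bar z_t,\xi_i\rangle\le r\quad(t\le n+1,\ i\le j_t),\qquad|\langle\xi_i,\xi_l\rangle|\le0.01\quad(i\ne l).\tag{3.10}$$
Fix $m=O(k)$ so that this probability is at least $3/4$.

Assume (3.10). If $z\in U_j$ and $j<N$, then the definition of $Z_j$ gives
$$\langle\bar z,\xi_j+\xi_{j+1}\rangle\ge10^{-2}(0.1-0.02)-2r>2r .$$
Hence $z_t\notin U_j$ for every $j<j_t$. The simulated answers therefore coincide with the actual ones. Since $j_{n+1}\ge N/2>2$, the output does not belong to $U_2$.

Averaging over the random choices of the method, we find hidden data for which its success probability is at most $1/4$. Finally, $N/4\ge2^{c\epsilon^{-1/3}}$ for small $\epsilon$, and the dimension is $O(k^3)=O(1/\epsilon)$. □

## 4. Applications

### 4.1. The number of digits required

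**Corollary 4.1.** *Fix $\nu\ge2$, and consider the problems satisfying Condition 3.1 with $\alpha=\epsilon^\nu$. For all sufficiently small $\epsilon$:*

1. *with errors $\epsilon^{2m_0\nu}$, at most $\epsilon^{-2m_0\nu}$ evaluations suffice;*
2. *with errors $\epsilon^{\nu-1/2}$, more than $2^{c\epsilon^{-1/3}}$ evaluations are necessary in the worst case for success probability above $1/4$;*
3. *if $\Upsilon\ne\emptyset$, then $O(\epsilon^{-2})$ evaluations with errors $c\epsilon^2$ suffice, whatever the value of $\nu$.*

*Proof.* Apply Theorem 3.5, Theorem 3.8 and Lemma 2.3, respectively. For (2), note that $c\epsilon^{\nu-1/6}\ge\epsilon^\nu$ for small $\epsilon$. □

In this range, the number of correct digits needed for a polynomial method is therefore of order $\log(1/\alpha)$.

### 4.2. Common solutions of two variational inequalities

For $C=D$ and $T=S=I$, without fixed point constraints, (1.1) is the common solution problem of [3, Section 4.1]. Problem (1.2) is then the variational inequality for $A+B$.

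**Corollary 4.2.** *Consider the sum of a pseudomonotone mapping and a known linear monotone mapping on a Euclidean ball, normalized as in Condition 3.1. No randomized method finds an $\epsilon$-solution with probability above $1/4$ using a number of evaluations polynomial in the dimension and $1/\epsilon$. This holds however small a positive error level the method prescribes in advance, as a function of the dimension and $\epsilon$.*

*Proof.* In Theorem 3.8, neither the dimension nor the lower bound depends on $\delta$. □

The hard instances are Lipschitz and finite-dimensional. They therefore satisfy the continuity and pseudomonotonicity hypotheses imposed on $A$ and $B$ in [3].

## 5. Conclusions

For normalized Lipschitz mappings on bounded sets, removing the consistency assumption from the split equality problem changes its sensitivity to errors. Pseudomonotonicity alone permits no polynomial method at any positive error level. Strong pseudomonotonicity permits one, provided that the errors are polynomially small in the modulus and the target accuracy.

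Our bounds leave a gap between the error levels $(\alpha\epsilon/2)^{m_0}$ and a constant multiple of $\alpha\epsilon^{-1/3}$. The lower bound makes no assertion about exact evaluations. The proof gives an exponent $m_0$ in the hundreds, so Algorithm 1 establishes tractability rather than a practical scheme, and we report no numerical experiments.
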